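# Coupling, Rapid Mixing and Unbiased Counting for Multi-way Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer solutions of $Ax=b$ in a box, for an arbitrary integer matrix $A$. We prove that the heat-bath chain driven by a Graver basis has spectral gap at least $1/(32d^2G)$, where $d$ is the dimension and $G$ is the number of moves. The bound holds for all margins and cell bounds, and for every $A$ it is optimal up to the factor $32d^2$. It follows from an entropy inequality for couplings, which also shows that random $m\times n$ tables with neighbouring margins can be made to differ along a single alternating path. As an application, we obtain an fpras, based on an exactly unbiased estimator, for $m_1\times\cdots\times m_k\times n$ tables with arbitrary margins written in binary. Here $m_1,\dots,m_k$ are fixed, but the degree of the running time does not depend on them.

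## 1 Introduction

A multi-way contingency table records counts classified by several factors. A conditional test compares the observed table with all tables that share some of its marginal sums. These tables are the integer solutions of a system $Ax=b$ in a box. Counting them exactly is #P-complete already for the format $2\times n$ [11].

One therefore asks for a *fully polynomial randomized approximation scheme* (fpras). Such an algorithm returns the number of tables within a factor $1\pm\varepsilon$ with probability at least $1-\delta$, in time polynomial in $1/\varepsilon$, $\ln(1/\delta)$ and the binary length of the input.

For two-way tables, an fpras was found for two rows by Dyer and Greenhill [10]. Rapid mixing for a constant number of rows was proved in [6], and cell bounds were treated in [7]. Kijima and Matsui [15] compared the numbers of $m\times n$ tables with different margins, and derived a reduction from counting to sampling with small bias. The general two-way problem was settled in the recent preprints [19]; see also [3]. Leake and Mohammadi Yekta [17] showed that, for unimodular $A$, the count is log-concave along lines of margins.

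Much less is known when $A$ is not unimodular, as happens for $3\times3\times3$ tables with given line sums. Diaconis and Sturmfels [9] constructed irreducible chains for every $A$, but without a general bound on the rate of convergence. Chains with unit steps become slow as the margins grow [24]. For heat-bath chains, Stanley and Windisch [23] proved expansion in fixed dimension under additional conditions. To our knowledge, no fpras was known even for $3\times3\times n$ tables with line sums written in binary.

In this paper we compare the *distributions* of tables, rather than their numbers, and obtain three results.

First, the distributions for any two right-hand sides can be coupled so that the difference of the two tables contains no move (Theorem 1). This is a sampling analogue of the sensitivity theorem of integer programming [5].

Second, the Diaconis–Sturmfels heat-bath chain with a Graver basis has relaxation time at most $32d^2G$ on every instance (Theorem 6). This covers both the uniform and the hypergeometric distribution.

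Third, there is an fpras for tables with one unbounded dimension, for any family of margins and any cell bounds (Theorem 8). Its estimator has no bias, although the sampler is only approximate. This settles the remaining case for three-way tables with given line sums. Indeed, $2\times m\times n$ tables are cell-bounded two-way tables and are covered by [19], while for $3\times m\times n$ tables even existence is NP-complete [8].

Our method borrows two ideas from optimal transport. Convexity of entropy along discrete geodesics of maximum entropy was studied by Samson [21], building on Léonard [18]. The passage from such convexity to paths of bounded density, and then to a Poincaré inequality, follows the strategy of Rajala [20] for metric measure spaces.

Section 2 describes the chain and the counting scheme. Section 3 proves the coupling theorems. Section 4 analyses the algorithms, and Section 5 lists what remains open.

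## 2 Sampling and counting algorithms

Let $A$ be an integer matrix with $K$ columns, and let $l\le u$ be vectors in $\mathbb Z^K$. Let $N\ge2$ be an upper bound on all $u_i-l_i$. We define

$$Q=\{x\in\mathbb Z^K\mid l\le x\le u\},\qquad \Sigma_b=\{x\in Q\mid Ax=b\}.$$

For a contingency table, the columns of $A$ correspond to the cells and the rows to the prescribed sums.

Let $w(x)=\prod_i w_i(x_i)$, where each $w_i$ is positive and log-concave on $\{l_i,\dots,u_i\}$. If $\Sigma_b\neq\emptyset$, we write $\pi_b$ for the distribution on $\Sigma_b$ proportional to $w$. The choice $w=1$ gives the uniform distribution, and $w_i(k)=1/k!$ gives the hypergeometric one.

Put $\Lambda=\{v\in\mathbb Z^K\mid Av=0\}$, and assume that its rank $d$ is positive. We write $v\sqsubseteq v'$ if $v_iv_i'\ge0$ and $|v_i|\le|v_i'|$ for all $i$. The *Graver basis* $\mathcal G$ is the finite set of $\sqsubseteq$-minimal elements of $\Lambda\setminus\{0\}$. It consists of $G=|\mathcal G|/2$ pairs $\pm g$. A *line move* is an integer multiple, possibly zero, of an element of $\mathcal G$.

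A *heat-bath chain* is specified by a random subgroup $B\subseteq\Lambda$ taking finitely many values. From the state $x$, it draws $B$ and then draws the next state from $\pi_b$ conditioned on $x+B$. Its *covering probability* is

$$p=\min_{g\in\mathcal G}\Pr[g\in B].$$

The *Graver chain* takes $B=\mathbb Zg$ for a uniformly random $g\in\mathcal G$, and so has $p=1/G$. When $w=1$, one step of it chooses a uniform integer from an interval.

The counting scheme, for $w=1$ and $\Sigma_b\ne\emptyset$, is shown in Fig. 1. It combines Knuth's random descent [16] with the add-one estimate of [15]. We assume that uniform integers from a given interval are available; with fair bits, this takes expected polynomial time.

```
Step 1.
  set Σ = Σ_b and Z = 1
  while some coordinate x_i is not constant on Σ
  do →
    for the first such i, find points attaining a = min x_i and a' = max x_i
    split Σ into Σ⁻ = {x_i ≤ ⌊(a+a')/2⌋} and its complement Σ⁺
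    draw M independent, almost uniform samples from Σ
    let U⁻ and U⁺ be the numbers of samples in Σ⁻ and Σ⁺
    choose a sign σ with probability q^σ = (U^σ + 1)/(M + 2)
    set Σ = Σ^σ and Z = Z / q^σ
Step 2.
  output Z
```

Fig. 1. Unbiased counting scheme

Both halves are instances with smaller boxes, and we know a point in each. Every round at least halves $a'-a$. Hence there are at most $R=K\lceil\log_2(N+1)\rceil$ rounds.

## 3 Properties of the distribution of contingency tables

We write $\|\cdot\|$ for the $\ell_1$ norm. For distributions $\alpha,\beta$ on $Q$, let

$$d_W(\alpha,\beta)=\min\{\mathrm E\|X'-X\| : X\sim\alpha,\ X'\sim\beta\}.$$

A coupling that attains the minimum is called *optimal*. Our first theorem compares two right-hand sides.

**Theorem 1** *Suppose that $\Sigma_b$ and $\Sigma_{b'}$ are nonempty, and let $(X,X')$ be an optimal coupling of $\pi_b$ and $\pi_{b'}$. With probability one, no nonzero $v\in\Lambda$ satisfies $v\sqsubseteq X'-X$. Consequently $\|X'-X\|\le\gamma\|b'-b\|$, where $\gamma$ is the largest norm in the Graver basis of $(A\ \,I)$.*

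The second theorem moves one distribution on $\Sigma_b$ to another in few steps, without creating a bottleneck. Put $L=2d-1$.

**Theorem 2** *Let $\alpha,\beta$ be distributions on $\Sigma_b$ with $\alpha,\beta\le C\pi_b$ pointwise. Then there are random points $X_0,\dots,X_L\in\Sigma_b$ such that $X_0\sim\alpha$, $X_L\sim\beta$, every $X_t-X_{t-1}$ is a line move, and*

$$\Pr[X_t=x]\le C\pi_b(x)\qquad(0\le t\le L,\ x\in\Sigma_b).$$

The proofs use two lemmas. The first is the integer Carathéodory theorem of [4], whose short proof we recall.

**Lemma 3** *Every $v\in\Lambda$ is a sum of $L$ line moves, each of which is $\sqsubseteq v$.*

Proof: Let $v\ne0$. By repeated subtraction, $v$ is a sum of Graver elements $g\sqsubseteq v$. Over these $g$, maximize $\sum\lambda_g$ subject to $\sum\lambda_gg=v$ and $\lambda\ge0$. This program is bounded, because $\sum\lambda_g\|g\|=\|v\|$.

A basic optimal solution has at most $d$ nonzero entries. The remainder $v'=v-\sum\lfloor\lambda_g\rfloor g$ lies in $\Lambda$ and satisfies $v'\sqsubseteq v$. Write it as a sum of $k$ Graver elements $\sqsubseteq v'$. Optimality gives $k\le\sum(\lambda_g-\lfloor\lambda_g\rfloor)<d$. Thus $d+(d-1)$ line moves suffice. $\square$

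The second lemma is the main step. Let $H$ denote entropy. For a random point $X\in Q$, put

$$\Phi(X)=-H(X)-\mathrm E\ln w(X).$$

If $X\in\Sigma_b$, then $\Phi(X)$ differs from the relative entropy $D(X\Vert\pi_b)$ by a constant that depends only on $b$.

**Lemma 4** *Let $\alpha,\beta$ be distributions on $Q$, and let $\mathcal S,\mathcal T\subseteq\mathbb Z^K$. Let $\mathcal P$ be the set of laws of triples $(X,S,T)$ satisfying*

$$X\sim\alpha,\quad X':=X+S+T\sim\beta,\quad S\in\mathcal S,\quad T\in\mathcal T,\quad \mathrm E\|S\|+\mathrm E\|T\|=d_W(\alpha,\beta).$$

*If $\mathcal P\ne\emptyset$, it has a member of maximum entropy, whose support contains the support of every member. For this law, the points $Y=X+S$ and $Y'=X+T$ lie in $Q$, and*

$$\Phi(Y)+\Phi(Y')\le\Phi(X)+\Phi(X').$$

Proof: We always have

$$\mathrm E\|S\|+\mathrm E\|T\|\ge\mathrm E\|S+T\|\ge d_W(\alpha,\beta).$$

So every member of $\mathcal P$ satisfies $S_iT_i\ge0$ for all $i$, with probability one. Hence $Y_i$ and $Y_i'$ lie between $X_i$ and $X_i'$, and in particular $Y,Y'\in Q$. Since $Y+Y'=X+X'$, log-concavity of each $w_i$ gives

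$$w(Y)w(Y')\ge w(X)w(X').\tag{1}$$

Only finitely many triples can occur, so $\mathcal P$ is a polytope. Take a member of maximum entropy $H_0$. The assertion on supports holds because $-z\ln z$ has infinite slope at $0$.

The triple $(X,S,T)$ is in bijection with $(X,Y,X')$. Keep the laws of $(X,Y)$ and $(Y,X')$, and make $X$ and $X'$ conditionally independent given $Y$. This preserves the laws of $X$, $X'$, $S$ and $T$, so the new law is again in $\mathcal P$. Its entropy is $H(X,Y)+H(Y,X')-H(Y)$. The same construction applies with $Y'$ in place of $Y$. By maximality,

$$\begin{aligned}H_0&\ge H(X,Y)+H(Y,X')-H(Y),\\ H_0&\ge H(X,Y')+H(Y',X')-H(Y').\end{aligned}\tag{2}$$

On the other hand, each of $(X,Y,Y')$ and $(X',Y,Y')$ determines the triple. Submodularity of entropy therefore gives

$$\begin{aligned}H_0&\le H(X,Y)+H(X,Y')-H(X),\\ H_0&\le H(X',Y)+H(X',Y')-H(X').\end{aligned}\tag{3}$$

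The same four joint entropies occur in (2) and in (3). Adding and comparing, we obtain

$$H(Y)+H(Y')\ge H(X)+H(X').$$

Together with (1), this proves the lemma. $\square$

We can now prove both theorems.

Proof of Theorem 1: Apply Lemma 4 with $\alpha=\pi_b$, $\beta=\pi_{b'}$, $\mathcal S=\Lambda$ and $\mathcal T=\{t\mid At=b'-b\}$.

Suppose that a pair $(x,x')$ in the support of an optimal coupling has $v\sqsubseteq x'-x$ for some nonzero $v\in\Lambda$. Put $S=v$ on this pair and $S=0$ otherwise, and put $T=X'-X-S$. This defines a member of $\mathcal P$. Hence the member of maximum entropy also has $\Pr[S\ne0]>0$.

For that member, $Y\in\Sigma_b$ and $Y'\in\Sigma_{b'}$. Lemma 4 then reads

$$D(Y\Vert\pi_b)+D(Y'\Vert\pi_{b'})\le0.$$

Thus $Y'\sim\pi_{b'}$. But now $(X,Y')$ is a coupling of $\pi_b$ and $\pi_{b'}$ with cost $\mathrm E\|T\|<d_W(\pi_b,\pi_{b'})$, a contradiction.

For the last assertion, write $(X'-X,\,b-b')$ as a sum of Graver elements of $(A\ \,I)$ that are $\sqsubseteq$ this vector. By what we have proved, each summand has a nonzero second part. So there are at most $\|b'-b\|$ summands. $\square$

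Proof of Theorem 2: Write $\pi=\pi_b$. A *plan* is a sequence $(\mu_1,\dots,\mu_L)$ in which $\mu_t$ couples distributions $\nu_{t-1}$ and $\nu_t$ on $\Sigma_b$, with $\nu_0=\alpha$ and $\nu_L=\beta$. Every plan is realized by a Markov sequence $X_0,\dots,X_L$. Its *length* $\sum_t\mathrm E\|X_t-X_{t-1}\|$ is therefore at least $d_W(\alpha,\beta)$.

Call a plan *admissible* if its length equals $d_W(\alpha,\beta)$ and all its steps are line moves. Admissible plans exist: take an optimal coupling and decompose each difference by Lemma 3. They form a compact set, so we may choose one that minimizes

$$\Psi=\sum_{t=0}^L\sum_{x\in\Sigma_b}\frac{\nu_t(x)^2}{\pi(x)}.$$

Put $C_t=\max_x\nu_t(x)/\pi(x)$ and $C^*=\max_tC_t$, and suppose that $C^*>C$. Let $t$ be the first index with $C_t=C^*$. Then $0<t<L$ and $C_{t-1}<C^*$. Define

$$E=\{x\mid\nu_t(x)=C^*\pi(x)\},\qquad\theta=\nu_t(E)=C^*\pi(E).$$

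Let $\alpha'$ and $\beta'$ be the laws of $X_{t-1}$ and $X_{t+1}$ given $X_t\in E$. They satisfy $\alpha'\le C_{t-1}\pi/\theta$ and $\beta'\le C^*\pi/\theta$. Hence

$$D(\alpha'\Vert\pi)+D(\beta'\Vert\pi)<2\ln\frac{C^*}{\theta}=2\ln\frac1{\pi(E)}.\tag{4}$$

We shall modify the plan as follows. Let $(X,Y,X')$ be any random points of $\Sigma_b$ with $X\sim\alpha'$ and $X'\sim\beta'$, and let $0<\eta\le1$. Replace $\mu_t$ by

$$\mu_t+\eta\theta\bigl(\operatorname{law}(X,Y)-\operatorname{law}(X_{t-1},X_t\mid X_t\in E)\bigr),$$

and change $\mu_{t+1}$ in the same way, using $(Y,X')$. The result is a plan, and among the marginals only $\nu_t$ has changed.

It follows that

$$\mathrm E\bigl[\|X_t-X_{t-1}\|+\|X_{t+1}-X_t\|\bigm|X_t\in E\bigr]=d_W(\alpha',\beta').$$

Otherwise we could insert an optimal coupling $(X,X')$ with $Y=X$, and obtain a plan of length less than $d_W(\alpha,\beta)$.

So Lemma 4 applies to $\alpha'$ and $\beta'$, with $\mathcal S=\mathcal T$ the set of line moves. It gives triples $(X,Y,X')$ and $(X,Y',X')$ in $\Sigma_b$. Inserting either of them keeps the plan admissible. By Lemma 4 and (4),

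$$D(Y\Vert\pi)+D(Y'\Vert\pi)<2\ln\frac1{\pi(E)}.$$

A distribution supported in $E$ has relative entropy at least $\ln(1/\pi(E))$. Thus one of the two points, say $Y$, lies outside $E$ with positive probability. When we insert $(X,Y,X')$, we find

$$\frac{d\Psi}{d\eta}\Big|_{\eta=0}=2\theta\left(\mathrm E\,\frac{\nu_t(Y)}{\pi(Y)}-C^*\right)<0.$$

This contradicts the minimality of $\Psi$. Hence $C^*\le C$. $\square$

For two-way tables, Theorem 1 takes a concrete form.

**Corollary 5** *Consider $m\times n$ tables with given row and column sums, arbitrary cell bounds and log-concave weights.*

1. *Increase the sums of row $i$ and column $j$ by one, and suppose that both instances are feasible. Then the two random tables can be coupled so that their difference is $+1,-1,\dots,+1$ along one simple path from row $i$ to column $j$, and is zero elsewhere.*
2. *The entries of each row are negatively associated. That is, $\operatorname{Cov}(f,f')\le0$ whenever $f$ and $f'$ are nondecreasing functions of disjoint sets of entries of that row.*

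Proof: Read a positive entry of $X'-X$ as a flow from its row to its column, and a negative entry as a flow in the opposite direction. In part 1, this is an integer flow of value one. It has no directed cycle by Theorem 1, so it is a simple path.

For part 2, add the equation $x_{ij}=k$ to the system, and apply Theorem 1 to two feasible values $k<k'$. The difference is a sum of directed simple cycles, all passing through the cell $(i,j)$. Each cycle has exactly one other nonzero entry in row $i$, and that entry is $-1$. Hence the rest of row $i$ is stochastically decreasing in $X_{ij}$.

We finish by induction on the number of tables, following Feder and Mihail [12]. Let $f$ depend on the entries $X_{ij}$ with $j\in J$, and assume that $f$ is not constant. We have shown that $\operatorname{Cov}(f,X_{ij})\le0$ for $j\notin J$. Since the row sum is fixed, $\sum_{j\in J}\operatorname{Cov}(f,X_{ij})\ge0$.

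So some nonconstant indicator $I=1[X_{ij}>k]$ with $j\in J$ has $\operatorname{Cov}(f,I)\ge0$. Also $\operatorname{Cov}(f',I)\le0$, because $f'$ does not depend on $X_{ij}$. Conditioning on $I$ only tightens a cell bound. The induction hypothesis therefore gives

$$\operatorname{Cov}(f,f')=\mathrm E\operatorname{Cov}(f,f'\mid I)+\frac{\operatorname{Cov}(f,I)\operatorname{Cov}(f',I)}{\operatorname{Var}I}\le0.\qquad\square$$

The closest earlier result to part 2 is Chan's theorem on competing urns [2], which corresponds to the case where all other rows have sum one.

## 4 Bounds on the mixing time, error and bias

We first bound the spectral gap.

**Theorem 6** *A heat-bath chain with covering probability $p>0$ has spectral gap at least $p/(32d^2)$. Started at $x$, it is within total variation distance $\zeta$ of $\pi_b$ after*

$$\left\lceil\frac{32d^2}{p}\ln\frac1{\zeta\,\pi_b(x)}\right\rceil$$

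*steps. In particular, the Graver chain has spectral gap at least $1/(32d^2G)$.*

Proof: We work in $L^2(\pi)$, where $\pi=\pi_b$, with norm $\|\cdot\|_2$. Let $\Pi_B$ be the orthogonal projection that averages over cosets of $B$. The transition operator $\mathrm E\,\Pi_B$ is self-adjoint and positive semidefinite. Its Dirichlet form is $\mathcal E(f)=\mathrm E\|f-\Pi_Bf\|_2^2$.

Given $f$, define

$$h(x)=\Bigl(p^{-1}\,\mathrm E\bigl[(f(x)-\Pi_Bf(x))^2\bigr]\Bigr)^{1/2},$$

so that $\|h\|_2^2=\mathcal E(f)/p$. If $y-x$ is a line move, then $\Pi_Bf(x)=\Pi_Bf(y)$ with probability at least $p$. Minkowski's inequality on this event gives

$$|f(x)-f(y)|\le h(x)+h(y).\tag{5}$$

We may assume that $0$ is a median of $f$. For $0\le s<\max f$, put $V_s=\{f>s\}$. Then $\pi(V_s)\le1/2\le\pi(f\le0)$. Apply Theorem 2 with

$$\alpha=\pi(\cdot\mid V_s),\qquad\beta=\pi(\cdot\mid f\le0),\qquad C=1/\pi(V_s),$$

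choosing one random path for each of the finitely many sets $V_s$. The function

$$\varphi_{s,t}(x)=\pi(V_s)\Pr[X_t=x]/\pi(x)$$

takes values in $[0,1]$ and has mean $\pi(V_s)$. By (5),

$$\sum_{x\in V_s}\pi(x)f(x)\le\pi(V_s)\,\mathrm E[f(X_0)-f(X_L)]\le\sum_{t=1}^L\langle h,\varphi_{s,t-1}+\varphi_{s,t}\rangle.\tag{6}$$

Integrate (6) over $s$. The left side becomes $\|f_+\|_2^2$. On the right side, $\psi_t=\int\varphi_{s,t}\,ds$ satisfies

$$\|\psi_t\|_2^2=\iint\langle\varphi_{s,t},\varphi_{s',t}\rangle\,ds\,ds'\le\iint\min\{\pi(V_s),\pi(V_{s'})\}\,ds\,ds'=\|f_+\|_2^2.$$

The Cauchy–Schwarz inequality now gives $\|f_+\|_2\le2L\|h\|_2$. The same argument applies to $-f$. Hence

$$\operatorname{Var}f\le\|f_+\|_2^2+\|f_-\|_2^2\le\frac{8L^2}{p}\,\mathcal E(f)\le\frac{32d^2}{p}\,\mathcal E(f).$$

All eigenvalues are nonnegative, so the distance after $t$ steps is at most $\pi(x)^{-1/2}e^{-tp/(32d^2)}$. $\square$

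The factor $G$ is necessary for every $A$. Take $g\in\mathcal G$, with positive and negative parts $g^+$ and $g^-$, and put $l=0$, $u=g^++g^-$ and $b=Ag^+$. Minimality of $g$ gives $\Sigma_b=\{g^+,g^-\}$. On this instance the gap of the Graver chain is exactly $1/G$. The example also shows that a set of moves connecting all instances must contain $g$ or $-g$.

Next we turn to the estimator of Fig. 1.

**Theorem 7** *The estimator satisfies $\mathrm E[Z]=|\Sigma_b|$, whatever the accuracy of the sampler. Let $0<\varepsilon<1$ and $M=\lceil4R/\varepsilon^2\rceil$. If the sampler has total variation error at most $\zeta=1/((M+1)(M+2))$, then*

$$\operatorname{Var}Z\le\varepsilon^2|\Sigma_b|^2.$$

Proof: Let $Z_\Sigma$ be the factor accumulated from the current set $\Sigma$ onwards. For a singleton, $Z_\Sigma=1$. Otherwise, by induction,

$$\mathrm E[Z_\Sigma\mid U^-]=\sum_{\sigma=\pm}q^\sigma\,\frac{|\Sigma^\sigma|}{q^\sigma}=|\Sigma|.$$

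Put $\rho_\sigma=|\Sigma^\sigma|/|\Sigma|$, and let $\hat\rho_\sigma$ be the probability that a sample lies in $\Sigma^\sigma$. As in [15], the binomial theorem gives

$$\hat\rho_\sigma\,\mathrm E\left[\frac{M+1}{U^\sigma+1}\right]=1-(1-\hat\rho_\sigma)^{M+1}\le1.$$

Since $\rho_\sigma\le\hat\rho_\sigma+\zeta$ and $1/q^\sigma\le M+2$, we have

$$\rho_\sigma\,\mathrm E[1/q^\sigma]\le\frac{M+2}{M+1}+\zeta(M+2)=1+\frac2{M+1}.$$

Thus $\sum_\sigma\rho_\sigma^2\,\mathrm E[1/q^\sigma]\le1+2/(M+1)$. Induction on the number of remaining rounds yields

$$\frac{\mathrm E[Z^2]}{|\Sigma_b|^2}\le\left(1+\frac2{M+1}\right)^R\le e^{\varepsilon^2/2}\le1+\varepsilon^2.\qquad\square$$

By Chebyshev's inequality, the median of $O(\ln(1/\delta))$ independent runs with accuracy $\varepsilon/2$ meets the requirements of an fpras.

The extreme points in Fig. 1 can be found by the usual greedy augmentation. By Lemma 3, the best line move closes at least $1/L$ of the gap to the optimum, so $O(d\ln N)$ moves suffice. Therefore **for every integer matrix there is an fpras for $|\Sigma_b|$ when the Graver basis and one feasible point are part of the input.**

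Finally we treat multi-way tables. Fix integer matrices $A_1,A_2$ with the same number of columns. The *$n$-fold system* on $x=(x^1,\dots,x^n)$ is

$$\sum_{j=1}^nA_1x^j=b^0,\qquad A_2x^j=b^j\quad(j=1,\dots,n).$$

We call $x^j$ a *layer*. Any family of margins of an $m_1\times\cdots\times m_k\times n$ table has this form: margins that sum over the last index give $A_1$, and the others give $A_2$. We use three published facts.

- **(a)** There is a number $\kappa$, depending only on $A_1,A_2$, such that for all $n$ every Graver element has at most $\kappa$ nonzero layers [14, 22].
- **(b)** For fixed $A_1,A_2$, one can optimize a linear function over $\Sigma_b$, or find that $\Sigma_b$ is empty, in $O(n^3\ell)$ arithmetic operations, where $\ell$ is the binary length of the data [13].
- **(c)** Two-rowed tables have an fpras and a polynomial time almost uniform sampler [10].

Fact (a) gives $G=O(n^\kappa)$, which already yields an fpras. To remove $\kappa$ from the exponent, we use larger random subgroups, in the spirit of colour coding [1].

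**Theorem 8** *For $n$-fold systems with $b,l,u$ written in binary, there is an almost uniform sampler, and there is an estimator $Z$ with $\mathrm E[Z]=|\Sigma_b|$ and $\operatorname{Var}Z\le\varepsilon^2|\Sigma_b|^2$. For accuracy $\varepsilon$ and input length $\ell$, both run in time $c\,(\ell/\varepsilon)^{O(1)}$. Here $c$ depends only on $A_1,A_2$, and the exponent is absolute.*

*In particular, for fixed $m_1,\dots,m_k$, there is an fpras for $m_1\times\cdots\times m_k\times n$ tables with any prescribed margins and cell bounds.*

Proof: Fact (b) decides feasibility and supplies the starting points and extreme points. By Theorem 7, it remains to construct a sampler with error $\zeta$.

Let $\mathcal H$ be the finite set of nonzero layers of Graver elements of the $\kappa$-fold system. Inserting or deleting zero layers preserves minimality. So, by (a), every nonzero layer of a Graver element of any $n$-fold system lies in $\mathcal H$. If $\mathcal H=\emptyset$, there is at most one solution.

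Otherwise choose $h_1,\dots,h_n\in\mathcal H$ independently and uniformly, and put

$$B=\Bigl\{(e_1h_1,\dots,e_nh_n)\Bigm| e\in\mathbb Z^n,\ \sum_je_jA_1h_j=0\Bigr\}.$$

This is a subgroup of $\Lambda$, since $A_2h_j=0$. Its covering probability is at least $|\mathcal H|^{-\kappa}$. By Theorem 6,

$$T_1=O\bigl(n^2(n\ln N+\ln(1/\zeta))\bigr)$$

steps reach error $\zeta/2$. It is therefore enough to simulate one step with error $\xi=\zeta/(2T_1)$.

Let $x$ be the current state. The cell bounds on $x^j+e_jh_j$ restrict $e_j$ to an integer interval $I_j$, which contains $0$ and has at most $N+1$ elements. We must sample $e\in\prod_jI_j$ uniformly, subject to $\sum_je_jA_1h_j=0$.

For $h\in\mathcal H$, put $y_h=\sum_{j:h_j=h}e_j$. Let $F_h(z)$ be the number of choices of these $e_j\in I_j$ with sum $z$. After a shift, $F_h(z)$ counts two-rowed tables with column sums $|I_j|-1$. The required law of $y$ is proportional to

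$$\prod_{h\in\mathcal H}F_h(y_h)\qquad\text{on}\qquad\Bigl\{y\in\mathbb Z^{\mathcal H}\Bigm|\sum_hy_hA_1h=0\Bigr\}.\tag{7}$$

Given $y$, the vector $e$ consists of independent uniform two-rowed tables. We sample these by (c), with total error $\xi/4$.

Each $F_h$ is a convolution of indicator functions of intervals, and so it is log-concave. Hence (7) is an instance of Section 2 with a *fixed* matrix. If that matrix has trivial kernel, then $y=0$. Otherwise we run its Graver chain from $y=0$, a state of probability at least $(N+1)^{-n}$. By Theorem 6, $T_2=O(n\ln N+\ln(1/\xi))$ steps reach error $\xi/4$.

To perform these steps, we replace each $F_h$ by a step function. Put $\eta=\xi/(48|\mathcal H|T_2)$. On its support, $F_h$ is symmetric, nondecreasing up to the centre (cf. [15, Lemma 2]), and between $1$ and $(N+1)^n$. We estimate its values within a factor $e^{\eta}$ by (c). Starting with the left half of the support, bisect an interval $[a,a']$ whenever $a'-a\ge2$ and the estimates at its ends differ by a factor greater than $e^{3\eta}$.

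If all estimates are accurate, $F_h$ grows by a factor at least $e^\eta$ on each bisected interval. So at most $n\ln(N+1)/\eta$ intervals are bisected at each of $O(\ln(nN))$ levels. We abort if this bound is exceeded, and we make the total probability of an inaccurate estimate at most $\xi/4$.

On a final interval with an interior point, $F_h$ varies by a factor at most $e^{5\eta}$. We thus obtain a step function within a factor $e^{6\eta}$ of $F_h$, with the same support and polynomially many pieces. Along any line, the product of these functions is again a step function with polynomially many pieces, and we sample from it directly. This costs error at most $12|\mathcal H|\eta$ per step, and $\xi/4$ over $T_2$ steps.

The four errors add up to $\xi$. All dependence on $\mathcal H$ and $\kappa$ is in constant factors, so the running time is as stated. $\square$

## 5 Conclusion and future work

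We showed that, for every integer matrix, the worst-case relaxation time of the Graver chain lies between $G$ and $32d^2G$, whatever the size of the margins. The same entropy inequality couples the distributions for different margins. For tables with one unbounded dimension, these results give an fpras whose estimator is exactly unbiased.

The constant $c$ in Theorem 8 is very large, and we do not claim that the algorithm is practical. When both dimensions of a two-way table grow, $G$ is exponential, so Theorem 6 does not recover the results of [19]. The theorem also says nothing about Markov bases smaller than the Graver basis. It would be interesting to know for which other matrices there are subgroups with large covering probability that can be resampled efficiently, and whether the factor $d^2$ can be reduced.

## References

1. N. Alon, R. Yuster, and U. Zwick, "Color-coding," *Journal of the ACM*, 42 (1995), pp. 844–856.
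2. S. H. Chan, "Normalized matching property for the competing urn model," preprint, 2025.
3. X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724, 2026.
4. W. Cook, J. Fonlupt, and A. Schrijver, "An integer analogue of Carathéodory's theorem," *Journal of Combinatorial Theory B*, 40 (1986), pp. 63–70.
5. W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming*, 34 (1986), pp. 251–264.
6. M. Cryan, M. Dyer, L. A. Goldberg, M. Jerrum, and R. Martin, "Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows," *SIAM Journal on Computing*, 36 (2006), pp. 247–278.
7. M. Cryan, M. Dyer, and D. Randall, "Approximately counting integral flows and cell-bounded contingency tables," *SIAM Journal on Computing*, 39 (2010), pp. 2683–2703.
8. J. A. De Loera and S. Onn, "The complexity of three-way statistical tables," *SIAM Journal on Computing*, 33 (2004), pp. 819–836.
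9. P. Diaconis and B. Sturmfels, "Algebraic algorithms for sampling from conditional distributions," *Annals of Statistics*, 26 (1998), pp. 363–397.
10. M. Dyer and C. Greenhill, "Polynomial-time counting and sampling of two-rowed contingency tables," *Theoretical Computer Science*, 246 (2000), pp. 265–278.
11. M. Dyer, R. Kannan, and J. Mount, "Sampling contingency tables," *Random Structures and Algorithms*, 10 (1997), pp. 487–506.
12. T. Feder and M. Mihail, "Balanced matroids," *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992), pp. 26–38.
13. R. Hemmecke, S. Onn, and L. Romanchuk, "$n$-fold integer programming in cubic time," *Mathematical Programming*, 137 (2013), pp. 325–341.
14. S. Hoşten and S. Sullivant, "A finiteness theorem for Markov bases of hierarchical models," *Journal of Combinatorial Theory A*, 114 (2007), pp. 311–321.
15. S. Kijima and T. Matsui, "Approximate counting scheme for $m\times n$ contingency tables," METR 2003-01, University of Tokyo, 2003.
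16. D. E. Knuth, "Estimating the efficiency of backtrack programs," *Mathematics of Computation*, 29 (1975), pp. 121–136.
17. J. Leake and M. Mohammadi Yekta, "Log-concavity and approximate counting for totally unimodular polytopes," arXiv:2609.39917, 2026.
18. C. Léonard, "Lazy random walks and optimal transport on graphs," *Annals of Probability*, 44 (2016), pp. 1864–1915.
19. OpenAI, "Exact uniform sampling of contingency tables with arbitrary margins" and "An FPRAS for cell-bounded contingency tables," preprints, github.com/openai/math, 2026.
20. T. Rajala, "Interpolated measures with bounded density in metric spaces satisfying the curvature-dimension conditions of Sturm," *Journal of Functional Analysis*, 263 (2012), pp. 896–924.
21. P.-M. Samson, "Entropic curvature on graphs along Schrödinger bridges at zero temperature," arXiv:2003.05179, 2020.
22. F. Santos and B. Sturmfels, "Higher Lawrence configurations," *Journal of Combinatorial Theory A*, 103 (2003), pp. 151–164.
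23. C. Stanley and T. Windisch, "Heat-bath random walks with Markov bases," *Advances in Applied Mathematics*, 92 (2018), pp. 122–143.
24. T. Windisch, "Rapid mixing and Markov bases," *SIAM Journal on Discrete Mathematics*, 30 (2016), pp. 2130–2145.
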